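\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\Tmax}{T_{\max}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}

\title{Exact Exploration Thresholds for Stable Learning\\ in Network Games with Arbitrarily Many Players}
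\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-Learning in a network game reaches a unique Quantal Response Equilibrium (QRE) when the agents explore enough, and on sparse networks the amount required does not grow with the number $N$ of agents. The known conditions are only sufficient. They also leave open whether the time an agent needs, or the reward error it can tolerate, deteriorates with $N$.

We give a weaker condition for convergence, and we bound the error of every agent in terms of an \emph{effective number of players}. Both results have converses, which make them exact for classes of games defined by bounds on the pairwise interactions.

We then compute the thresholds. Suppose that each agent has at most $d$ neighbours, that each interaction has strength at most $a$, and that its common-interest part has strength at most $s\le a$. Convergence time and sensitivity to errors are bounded over all such games, whatever their size, if and only if the exploration rate exceeds $(d-2)a+2s$. On networks of subexponential growth the threshold is $s$ times the spectral radius. On networks of exponential growth no condition that ignores $a$ is enough. The positive results extend to the discrete algorithm with sampled actions.
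\end{abstract}

\section{Introduction}

Agents who learn in each other's presence need not settle down, and chaotic behaviour becomes more common as players are added \cite{sanders}. Hussain, Leonte, Belardinelli and Piliouras \cite{source} showed that a sparse interaction network removes this obstacle. Their main theorem gives three conditions on the exploration rates under which Q-Learning converges to a unique equilibrium. None of them involves the number of agents explicitly.

That theorem describes the limit $t\to\infty$ in one fixed game. In a large system one also needs each agent to be near equilibrium after a bounded time, and to remain there when rewards are slightly wrong. Convergence alone gives neither. We will find pairwise zero-sum games of degree three, covered by \cite{source} at every positive exploration rate, in which reward errors of size $N^{-c}$ hold an agent at a constant distance from equilibrium. This leads us to ask:
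\begin{center}
\emph{How much exploration makes learning as stable with many players as it is with few?}
\end{center}

\paragraph{Model and Contribution}
We study the Q-Learning dynamics in network polymatrix games, the setting of \cite{source}. Theorem \ref{thm:main} proves convergence when an index $\Lambda$ is at most $1$. Each condition of \cite{source} forces $\Lambda<1/2$, and the gap can be arbitrarily large. The theorem also bounds the error of every agent at every time, and proves converses to both statements. From it we derive the exact exploration rate needed for stability independent of $N$, both for networks of bounded degree (Theorem \ref{thm:degree}) and for networks of subexponential growth (Theorem \ref{thm:growth}). Proposition \ref{prop:discrete} treats the discrete algorithm.

\paragraph{Related Work}
With the notation of Section \ref{sec:prelim}, Theorem 3.1 of \cite{source} gives convergence if one of
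\begin{equation}\label{eq:old}
T_k>\delta_k|\mathcal N_k|,\qquad T_k>\tfrac12\sigma_I\|G\|_\infty,\qquad T_k>\tfrac12\sigma_I\|G\|_2
\end{equation}
holds for all $k$, where the last requires the same game on every edge. Leonte et al.\ \cite{leonte} apply the condition $T_k>\sigma_I\|G\|_2$ to random networks. Gao and Pavel \cite{gao} prove convergence in $\mu$-hypomonotone games when $T>\mu$. Wang \cite{wang} finds the sharp constant in the Euclidean contraction condition for the logit response. For network polymatrix games, all these hypotheses imply $\Lambda<1$ (Remark \ref{rem:compare}).

Our Lyapunov function is the weighted relative entropy of Leonardos, Piliouras and Spendlove \cite{leonardos}. Hussain, Belardinelli and Piliouras \cite{hbp} used it for weighted monotone games, and convergence for $\Lambda<1$ is their argument combined with Pinsker's inequality. Our contribution lies in the converses, in the bounds for individual agents, and in the exact thresholds.

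The duality step in the converses follows the characterisations of diagonally stable matrices by Barker, Berman and Plemmons \cite{bbp} and Kraaijevanger \cite{kraaijevanger}. We make it quantitative and turn the dual solution into a rest point of the nonlinear dynamics. Row-sum conditions go back to Dobrushin \cite{dobrushin}, and exponential weights to Combes and Thomas \cite{combes}. Decay of influence with graph distance is known for other models of optimisation, control and games \cite{saz,shin,neuman,cirant}, and subexponential growth is used as a hypothesis in \cite{shin}.

\section{Preliminaries}\label{sec:prelim}

Section \ref{sec:game} introduces the games and the quantities by which we measure them. Section \ref{sec:learning} introduces the dynamics and our notion of stability.

\subsection{Game Model}\label{sec:game}

Agents $k=1,\dots,N$ are the vertices of a simple undirected graph with adjacency matrix $G$. Agent $k$ has neighbours $\mathcal N_k$ and a mixed strategy $\x_k$ over $n_k\ge2$ actions. Each edge carries payoff matrices $A^{kl}$ and $A^{lk}$, and we set $A^{kl}=0$ for other pairs. The reward vector of agent $k$ is $r_k(\x)=\sum_l A^{kl}\x_l$, and its payoff is $\x_k\cdot r_k(\x)$. Every game comes with exploration rates $T_k>0$. We write $T$ when they are all equal.

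\begin{definition}[Quantal Response Equilibrium \cite{mckelvey}]
A joint strategy $\xb$ is a \emph{QRE} if $\xb_k=\softmax(r_k(\xb)/T_k)$ for all $k$.
\end{definition}

A QRE exists by Brouwer's theorem.

\paragraph{Game Structure}
Let $Z_k\subset\R^{n_k}$ consist of the vectors whose entries sum to zero, and let $Z=\prod_kZ_k$. An unmarked norm $\|\cdot\|$ is the $\ell_1$ norm. The unit ball of $Z_k$ is the convex hull of the vectors $(\e_i-\e_j)/2$. Hence the dual seminorm is $\|f\|_*=\frac12(\max_if_i-\min_if_i)$, and a matrix $X$, as a bilinear form on $Z_k\times Z_l$, has norm
\[
[X]=\tfrac14\max_{i,j,p,q}|X_{ip}-X_{iq}-X_{jp}+X_{jq}|.
\]

\begin{definition}[Interaction Strengths]
Put $a_{kl}=[A^{kl}]$ and $s_{kl}=\frac12[A^{kl}+(A^{lk})^\top]$. For $a>0$ and $0\le s\le a$, an \emph{$(a,s)$-game} is one in which $a_{kl}\le a$ and $s_{kl}\le s$ for all $k,l$.
\end{definition}

Pairwise zero-sum games have $s=0$. The parameters in \eqref{eq:old} are $\delta_k=\max_{l,i,p,q}|A^{kl}_{ip}-A^{kl}_{iq}|$ and $\sigma_I=\max_{k,l}\|A^{kl}+(A^{lk})^\top\|_2$. From the formula for $[X]$, and from $\|\z_k\|_2^2\le\frac12\|\z_k\|^2$ on $Z_k$, we get
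\begin{equation}\label{eq:compare}
a_{kl}\le\delta_k/2,\qquad s_{kl}\le\sigma_I/4.
\end{equation}
For $\z\in Z$ write $p_k(\z)=\sum_l\z_k\cdot A^{kl}\z_l$.

\begin{definition}[Effective Number of Players]
For $\lambda\ge0$, a vector $w\in\R^N_{\ge0}$ is \emph{$\lambda$-admissible} if
\begin{equation}\label{eq:adm}
\sum_kw_k\,p_k(\z)\le\lambda\sum_kw_kT_k\|\z_k\|^2\qquad\text{for all }\z\in Z.
\end{equation}
With $\min\emptyset=\infty$, define
\begin{align*}
\Neff(\lambda)&=\max_{1\le o\le N}\ \min\Big\{\sum_kw_k:\ w\text{ is $\lambda$-admissible},\ w_o=1\Big\},\\
\Lambda&=\inf\{\lambda\ge0:\Neff(\lambda)<\infty\}.
\end{align*}
\end{definition}

If equal weights are admissible, then $\Neff(\lambda)\le N$. It is much smaller when weights concentrated near any given agent $o$ are admissible. The admissible vectors form a closed convex cone, so $\Neff(\lambda)$ is finite exactly when one of them is strictly positive.

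Our converses use games with two actions. For a matrix $W$ supported on the edges, let $\mathcal G_W$ be the game with
\[
A^{kl}=W_{kl}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]
Uniform play is always a QRE of $\mathcal G_W$.

\begin{definition}[Reduction]
Let $\bv=(\bv_k)$ be a random element of $Z$ with finitely many values and $\E\|\bv_k\|^2\le1$ for all $k$. The game $\mathcal G_W$ with $W_{kl}=\E[\bv_k\cdot A^{kl}\bv_l]$, on the same network and with the same rates, is a \emph{reduction} of the given game. A class of games is \emph{closed} if it contains all reductions of its members.
\end{definition}

In a reduction, each agent chooses only whether to move along or against a random direction $\bv_k$. This never increases $a_{kl}$, $s_{kl}$, $\delta_k$ or $\sigma_I$ (Lemma \ref{lem:inherit}). So any class specified by a set of networks, a choice of rates, and upper bounds on these quantities is closed.

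\subsection{Learning Model}\label{sec:learning}

In the Q-Learning algorithm with step size $\alpha$, each agent updates
\begin{equation}\label{eq:alg}
Q_k(\tau+1)=(1-\alpha)Q_k(\tau)+\alpha\big(r_k(\x(\tau))+\eta_k(\tau)\big),\qquad\x_k(\tau)=\softmax(Q_k(\tau)/T_k),
\end{equation}
where $\eta_k$ is an error in the observed reward. The continuous-time model is
\begin{equation}\tag{QLD}\label{eq:qld}
\dot\y_k=r_k(\x)+\eta_k(t)-T_k\y_k,\qquad\x_k=\softmax(\y_k).
\end{equation}
For $\eta=0$ this gives $\dot x_{ki}/x_{ki}=r_{ki}-\x_k\cdot r_k+T_k\sum_jx_{kj}\ln(x_{kj}/x_{ki})$, the dynamics studied in \cite{source}. Convergence always refers to $\eta=0$ and to all fully mixed initial strategies. Errors have \emph{size} $\epsilon$ if they are continuous and $\|\eta_k(t)\|_*\le\epsilon$ for all $k,t$. We put $D_0=\max_k\KL(\xb_k\,\|\,\x_k(0))$, which is at most $\max_k\ln n_k$ for a uniform start.

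\begin{definition}[Uniform Stability]
A class of games is \emph{uniformly stable} if each member has a unique QRE $\xb$ and there are $C,\gamma>0$ such that
\begin{equation}\label{eq:us}
\max_k\|\x_k(t)-\xb_k\|^2\le C\big(D_0e^{-\gamma t}+\epsilon^2\big)\qquad(t\ge0)
\end{equation}
for every member, every $\epsilon\ge0$, and every solution of \eqref{eq:qld} with errors of size $\epsilon$.
\end{definition}

\section{Exact Conditions for Convergence of Q-Learning in Network Games}

We begin with the general result and compare it with earlier conditions. We then evaluate it on families of networks. The proofs are in the appendices.

\begin{theorem}\label{thm:main}
Fix $L,\Tmin,\Tmax>0$, and consider network games with $\sum_la_{kl}\le L$ and $\Tmin\le T_k\le\Tmax$ for all $k$.
\begin{enumerate}
\item[(a)] If $\Lambda\le1$, the game has a unique QRE and \eqref{eq:qld} converges to it. If $\Lambda>1$, some reduction of the game has at least three QRE.

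\item[(b)] Let $\lambda<1$, $\Neff(\lambda)<\infty$ and $\gamma=(1-\lambda)\Tmin$. Under errors of size $\epsilon$,
\[
\max_k\|\x_k(t)-\xb_k\|^2\le\Neff(\lambda)\Big(2D_0e^{-\gamma t}+\frac{\epsilon^2}{\gamma^2}\Big).
\]

\item[(c)] Let $\lambda>1$ and $M_0=16L/((\lambda-1)\Tmin)$. There is $b=b(\lambda,L,\Tmin)>0$ with the following property. If $\Neff(\lambda)>M\ge\max\{2,M_0\}$, then some reduction has a joint strategy $\x^*$, with all entries at least $1/4$, such that:
\begin{itemize}
\item some agent is at distance at least $b$ from the uniform QRE;
\item $\x^*$ is a rest point under constant errors of size $L\sqrt{M_0/M}$;
\item without errors, the trajectory from $\x^*$ keeps that agent at distance at least $b/2$ until time $\frac1{2L}\ln(M/M_0)$.
\end{itemize}

\item[(d)] A closed class of such games is uniformly stable if and only if $\Neff(\lambda)$ is bounded on the class for some $\lambda<1$.
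\end{enumerate}
\end{theorem}

Parts (b) and (c) have the same scales: a convergence time of order $\ln\Neff$ and a tolerable error of order $\Neff^{-1/2}$. Neither depends on $N$ in any other way.

\begin{corollary}\label{cor:explicit}
The dynamics converge to a unique QRE under either of the conditions
\begin{gather}
T_k\ge\sum_la_{kl}\quad\text{for all }k,\tag{E1}\label{eq:E1}\\
\diag(T_k)-(s_{kl})_{k,l}\ \text{ is positive semidefinite}.\tag{E2}\label{eq:E2}
\end{gather}
In particular, it suffices that $T_k\ge\frac12\delta_k|\mathcal N_k|$ for all $k$, or that $T_k\ge\frac14\sigma_I\|G\|_2$ for all $k$. The edges may carry different games. The constant $\frac14$ cannot be lowered on any network that has an edge.
\end{corollary}

\begin{remark}\label{rem:compare}
By \eqref{eq:compare} and the proof of the corollary, each condition in \eqref{eq:old} gives $\Lambda<1/2$, and the condition of \cite{leonte} gives $\Lambda<1/4$. The hypothesis of \cite{gao} is $\sum_kp_k(\z)\le\mu\|\z\|_2^2$ with $0\le\mu<T$, and equal weights then give $\Lambda<1/2$. The hypothesis of \cite{wang} is that the block matrix $(A^{kl}/T_k)$, compressed to $Z$, has Euclidean norm less than $2$. The weights $w_k=1/T_k$ then give $\Lambda<1$. Weighted monotone games \cite{hbp} have $\Lambda=0$.
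\end{remark}

\begin{remark}
The converses concern classes of games. By (a), any sufficient condition for uniqueness that passes to reductions must imply $\Lambda\le1$. An individual game with $\Lambda>1$ may still converge, for example when each agent has an action that dominates by a wide margin.
\end{remark}

\subsection{Thresholds for Uniform Stability}\label{sec:thresholds}

We now take a common exploration rate $T>0$.

\begin{theorem}\label{thm:degree}
Let $d\ge2$. The class of all $(a,s)$-games on networks of maximum degree at most $d$ is uniformly stable if and only if
\[
T>T^*:=(d-2)a+2s.
\]
For each $\omega\in(0,1)$, every game in the class satisfies
\begin{equation}\label{eq:degree}
\Neff\Big(\frac{T^*+(1-\omega)(a-2s)}{T\sqrt\omega}\Big)\le\frac2{1-\omega}.
\end{equation}
If $T<T^*$, there are $c>0$ and arbitrarily large games in the class with the following two properties. Errors of size $N^{-c}$ hold an agent at distance at least $c$ from the uniform QRE forever. Without errors, a trajectory with $D_0\le\ln4$ keeps an agent at distance at least $c$ until time $c\ln N$.
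\end{theorem}

\begin{remark}
Every game in this class converges once $T\ge ds$, and $T^*-ds=(d-2)(a-s)$. For $d\ge3$ and $s<a$ there is therefore an intermediate range $ds<T<T^*$. In it the QRE is unique and attracts all trajectories, but the slowest agent needs time $\Theta(\ln N)$ in the worst case to reach a small fixed accuracy. The upper bound here is Theorem \ref{thm:main}(b) with equal weights.
\end{remark}

The last two conditions in \eqref{eq:old} ignore the zero-sum part of each interaction. The next result identifies the networks on which uniform stability can ignore it too. For a nonempty family $\mathcal F$ of networks of bounded degree, let $B(j)$ be the largest number of vertices in a ball of radius $j$ in any member. Put
\[
\rho=\sup_{G\in\mathcal F}\|G\|_2,\qquad g=\lim_{j\to\infty}B(j)^{1/j}.
\]
The limit exists because $B(i+j)\le B(i)B(j)$.

\begin{theorem}\label{thm:growth}
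The class of all $(a,s)$-games on networks in $\mathcal F$ is
\[
\text{uniformly stable if }\ T>\rho\,\frac{(g-1)a+2s}{2\sqrt g},\qquad\text{and is not if }\ T\le\max\Big\{\rho s,\ \frac{(g-1)a}{2\sqrt g}\Big\}.
\]
Thus for $g=1$ it is uniformly stable if and only if $T>\rho s$, whatever the value of $a$. For $g>1$ the rate required tends to infinity with $a$, even when $s=0$.
\end{theorem}

\subsection{Q-Learning with Sampled Actions}\label{sec:sampled}

The effective number of players also controls the algorithm \eqref{eq:alg}. Let $J_0=\max_k\{\KL(\xb_k\|\x_k(0))+\KL(\x_k(0)\|\xb_k)\}$.

\begin{proposition}\label{prop:discrete}
Consider an $(a,s)$-game with at least one edge, a common rate $T$, and $\Neff(\lambda)<\infty$ for some $\lambda<1$. Suppose that, given the past, each $\eta_k(\tau)$ has mean zero and $\E\|\eta_k(\tau)\|_*^2\le\nu^2$. If
\[
0<\alpha\le\frac{(1-\lambda)T^2}{4(2T+a)^2\|G\|_2^2},
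\]
then
\[
\max_k\E\|\x_k(\tau)-\xb_k\|^2\le\Neff(\lambda)\Big(4J_0e^{-(1-\lambda)\alpha\tau/2}+\frac{16\alpha\nu^2}{(1-\lambda)T^2}\Big).
\]
\end{proposition}

When agents evaluate their actions against the sampled actions of their neighbours, we may take $\nu=2L$. For $Q(0)=0$ we have $J_0\le2\max_k\|r_k(\xb)\|_*/T$. So, for bounded payoffs and under the sufficient conditions of Section \ref{sec:thresholds}, every agent reaches mean square error $\epsilon^2$ within $O(\epsilon^{-2}\ln(1/\epsilon))$ rounds. Neither the step size nor the implied constant depends on $N$.

\section{Examples}

We evaluate the conditions on two games used in \cite{source}, and on one with many actions. The values below are guarantees computed from the formulas.

\paragraph{Network Shapley Game}
Here $A^{kl}+(A^{lk})^\top$ is, up to transposition, the circulant matrix with first row $(1-\beta,0,1+\beta)$. For $0<\beta\le1/3$ this gives $\sigma_I=2$ and $s=1/4$. On a ring, the last two conditions in \eqref{eq:old} require $T>2$. We obtain convergence for $T\ge1/2$, and uniform stability over all rings for $T>1/2$.

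\paragraph{Network Sato Game}
This is Rock-Paper-Scissors with tie payoffs $0.01$ and $-0.05$ for the two sides, so $a=0.7625$ and $s=0.01$. On networks of maximum degree three it converges for $T\ge0.03$. It is uniformly stable over all such networks for $T>0.7825$. Over finite pieces of the hexagonal lattice, $T>0.03$ is enough.

\paragraph{Coordination with Many Actions}
Let $f\in\{-1,1\}^n$ have zero sum, and put $A^{kl}=ff^\top$ on every edge of a star. Then $a=s=1$, $\delta_k=2$ and $\sigma_I=2n$. For a common rate, the first condition in \eqref{eq:old} requires $T>2(N-1)$. The other two, and those of \cite{leonte,gao,wang}, all require at least $T>\frac n2\sqrt{N-1}$. Condition \eqref{eq:E2} requires only $T\ge\sqrt{N-1}$. The gain over all of them is unbounded as $n$ and $N$ grow.

\section{Conclusion}

Convergence in every finite game and stability independent of the number of players are different properties, and we have characterised both for closed classes of network games. Their thresholds agree on networks of subexponential growth. On general networks of degree $d$, the second requires $(d-2)(a-s)$ more exploration. We have not determined the exact threshold for every family of exponential growth, where Theorem \ref{thm:growth} gives two-sided bounds. Bandit feedback and games with states also remain to be treated.

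\appendix

\section{Preliminaries}

We use two classical results. Pinsker's inequality states that $\KL(p\|q)\ge\frac12\|p-q\|^2$, with equality only if $p=q$. The minimax theorem states that $\min_{w\in\Omega}\max_{q\in K}w\cdot q=\max_{q\in K}\min_{w\in\Omega}w\cdot q$ for nonempty compact convex sets $\Omega,K\subset\R^N$.

\subsection{Relative Entropy}

Fix a QRE $\xb$. Put $\bar\y_k=r_k(\xb)/T_k$, $\z=\x-\xb$, and
\[
D_k=\KL(\xb_k\|\x_k),\qquad J_k=D_k+\KL(\x_k\|\xb_k)=\z_k\cdot(\y_k-\bar\y_k).
\]
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\|\z_k\|^2\le2D_k,\qquad J_k\ge D_k+\tfrac12\|\z_k\|^2\ge\|\z_k\|^2,
\end{equation}
and $J_k>\|\z_k\|^2$ unless $\z_k=0$. The gradient of $D_k$ with respect to $\y_k$ is $\z_k$. Hence, along \eqref{eq:qld},
\begin{equation}\label{eq:energy}
\dot D_k=p_k(\z)+\z_k\cdot\eta_k-T_kJ_k.
\end{equation}

\subsection{Weights on an Edge}

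\begin{lemma}\label{lem:edge}
(i) In an $(a,s)$-game, for $0\le\theta\le1$,
\[
[A^{kl}+\theta(A^{lk})^\top]\le\kappa(\theta):=(1-\theta)a+2\theta s.
\]
(ii) If all rates equal $T$ and $w$ is $\lambda$-admissible, then $[w_kA^{kl}+w_l(A^{lk})^\top]\le2\lambda T\sqrt{w_kw_l}$.
\end{lemma}

\begin{proof}
For (i), write the matrix as $(1-\theta)A^{kl}+\theta(A^{kl}+(A^{lk})^\top)$. For (ii), apply \eqref{eq:adm} to vectors supported on $k$ and $l$. This gives $\xi\xi'\,[w_kA^{kl}+w_l(A^{lk})^\top]\le\lambda T(w_k\xi^2+w_l\xi'^2)$ for all $\xi,\xi'>0$. Divide by $\xi\xi'$ and take the infimum.
\end{proof}

\subsection{Two-Action Games}

In $\mathcal G_W$, an element of $Z$ has the form $\z_k=\zeta_k(\frac12,-\frac12)$, with $\|\z_k\|=|\zeta_k|$ and $p_k(\z)=\zeta_k(W\zeta)_k$. Put $m_k=x_{k1}-x_{k2}$, so that $|m_k|$ is the distance of $\x_k$ from uniform play. The variable $\phi_k=\artanh m_k=\frac12(y_{k1}-y_{k2})$ obeys
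\begin{equation}\label{eq:binary}
\dot\phi_k=(Wm)_k-T_k\phi_k+\tfrac12(\eta_{k1}-\eta_{k2}).
\end{equation}
We call $(Wm)_k-T_k\artanh m_k$ the \emph{residual} of $m$ at $k$. The QRE are the vectors whose residuals all vanish. A vector whose residuals are at most $\epsilon$ in absolute value is a rest point under suitable constant errors of size $\epsilon$.

\begin{lemma}\label{lem:inherit}
Passing to a reduction does not increase $a_{kl}$, $s_{kl}$, $\delta_k$ or $\sigma_I$.
\end{lemma}

\begin{proof}
In $\mathcal G_W$ these quantities equal $|W_{kl}|$, $\frac12|W_{kl}+W_{lk}|$, $2\max_l|W_{kl}|$ and $2\max_{k,l}|W_{kl}+W_{lk}|$. By Cauchy--Schwarz, $\E[\|\bv_k\|\|\bv_l\|]\le1$. So $|W_{kl}|\le a_{kl}$ and $|W_{kl}+W_{lk}|\le2s_{kl}$. The last two claims now follow from \eqref{eq:compare}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first show that if there are no admissible weights of small total mass, then some reduction nearly expands a nonnegative vector.

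\begin{lemma}\label{lem:dual}
If $\Neff(\lambda)>M\ge2$, there are a reduction $\mathcal G_W$ and $\xi\in[0,1]^N$ with $\max_k\xi_k=1$ such that
\begin{equation}\label{eq:dual}
\xi_k(W\xi)_k\ge\lambda T_k\xi_k^2-2L/M\qquad\text{for all }k.
\end{equation}
If $\Neff(\lambda)=\infty$, the same holds without the term $2L/M$.
\end{lemma}

\begin{proof}
Let $q_k(\z)=p_k(\z)-\lambda T_k\|\z_k\|^2$. Let $K\subset\R^N$ be the convex hull of $\{q(\z):\z\in Z,\ \max_k\|\z_k\|=1\}$, which is compact. For some agent $o$, the set
\[
\Omega=\Big\{w\ge0:\ w_o=1,\ \sum_kw_k\le M\Big\}
\]
contains no admissible vector. Thus $\max_{q\in K}w\cdot q>0$ for all $w\in\Omega$. By the minimax theorem, some $\bar q\in K$ has $w\cdot\bar q>0$ for all $w\in\Omega$. Taking $w=\e_o$, and then $w=\e_o+(M-1)\e_k$ for $k\ne o$, gives
\begin{equation}\label{eq:qbar}
\bar q_k\ge-\bar q_o/(M-1)\qquad\text{for all }k.
\end{equation}
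If $\Neff(\lambda)=\infty$, we let $M\to\infty$ and use compactness to obtain $\bar q\in K$ with $\bar q\ge0$.

Write $\bar q=\E q(\z)$ for a nonzero random $\z$ with finitely many values, and put $\xi_k=(\E\|\z_k\|^2)^{1/2}$. The inequalities for $\bar q$ are homogeneous, so we may rescale $\z$, and $\bar q$ with it, to have $\max_k\xi_k=1$. Then $\bar q_o\le\sum_la_{ol}\xi_o\xi_l\le L$, and \eqref{eq:qbar} gives $\bar q_k\ge-2L/M$.

Let $\bv_k=\z_k/\xi_k$, with $\bv_k=0$ when $\xi_k=0$. The resulting reduction satisfies $\xi_k(W\xi)_k=\E p_k(\z)=\lambda T_k\xi_k^2+\bar q_k$. This proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove the parts in the order (b), (c), (a), (d).

\medskip\noindent\emph{Part (b).}
Fix an agent $o$ and a $\lambda$-admissible $w$ with $w_o=1$ and $\sum_kw_k\le\Neff(\lambda)$. Put $V=\sum_kw_kD_k$. By \eqref{eq:energy}, \eqref{eq:adm} and \eqref{eq:pinsker},
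\begin{align*}
\dot V&\le\sum_kw_k\big(\epsilon\|\z_k\|-(1-\lambda)T_kJ_k\big)\\
&\le\sum_kw_k\Big(\epsilon\|\z_k\|-\frac\gamma2\|\z_k\|^2-\gamma D_k\Big)\le\frac{\epsilon^2}{2\gamma}\Neff(\lambda)-\gamma V.
\end{align*}
Hence $V(t)\le\Neff(\lambda)\big(D_0e^{-\gamma t}+\epsilon^2/(2\gamma^2)\big)$. The claim follows from $\|\z_o\|^2\le2V$.

\medskip\noindent\emph{Part (c).}
Put $\lambda'=(1+\lambda)/2>1$. Choose $b\in(0,\frac12]$ so that $b^2L\le\Tmin/4$ and $\artanh u\le\lambda'u$ for $0\le u\le b$. Take $W$ and $\xi$ from Lemma \ref{lem:dual}. Put
\[
\psi=\tfrac12\sqrt{M_0/M}\le\tfrac12,\qquad S=\{k:\xi_k>\psi\}.
\]
The set $S$ contains an agent $o$ with $\xi_o=1$. Since $2L/M=(\lambda-\lambda')\Tmin\psi^2$, inequality \eqref{eq:dual} yields
\begin{equation}\label{eq:onS}
\lambda'T_k\xi_k^2\le\xi_k(W\xi)_k\le L\qquad(k\in S).
\end{equation}
The map $u\mapsto u\artanh u$ is an increasing bijection from $[0,1)$ to $[0,\infty)$. So for $k\in S$ we may define $m_k^*\in(0,1)$ by
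\begin{equation}\label{eq:mstar}
T_k\,m_k^*\artanh m_k^*=b^2\xi_k(W\xi)_k.
\end{equation}
By \eqref{eq:onS}, the right side is at least $T_k\,b\xi_k\artanh(b\xi_k)$, so $m_k^*\ge b\xi_k$. Also $T_k(m_k^*)^2\le b^2L$, so $m_k^*\le\frac12$. Put $\theta_k=b\xi_k/m_k^*\le1$ for $k\in S$, and $\theta_k=m_k^*=0$ for $k\notin S$.

The random vectors $\theta_k\bv_k$ define a reduction with matrix $W'_{kl}=\theta_kW_{kl}\theta_l$. In this game the residual of $m^*$ vanishes outside $S$. For $k\in S$, equation \eqref{eq:mstar} reads $T_k\artanh m_k^*=b\theta_k(W\xi)_k$. Therefore
\begin{equation}\label{eq:res}
\big|(W'm^*)_k-T_k\artanh m_k^*\big|=b\theta_k\Big|\sum_{l\notin S}W_{kl}\xi_l\Big|\le bL\psi.
\end{equation}
Let $\x^*$ correspond to $m^*$. Its entries are at least $1/4$. The first two properties follow from $m_o^*\ge b$ and \eqref{eq:res}.

For the third, run \eqref{eq:binary} for $W'$ from $m^*$ without errors, and let $u(t)=\max_k|\phi_k(t)-\phi_k(0)|$. Since $\tanh$ is $1$-Lipschitz, variation of constants gives
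\[
u(t)\le\int_0^t\big(bL\psi+Lu(t')\big)\,dt'.
\]
By Gronwall's inequality, $u(t)\le b\psi e^{Lt}$. Thus $m_o(t)\ge b/2$ whenever $\psi e^{Lt}\le\frac12$, that is, for $t\le\frac1{2L}\ln(M/M_0)$.

\medskip\noindent\emph{Part (a).}
Suppose $\Lambda>1$ and take $\lambda\in(1,\Lambda)$, so that $\Neff(\lambda)=\infty$. Repeat the construction above with the second claim of Lemma \ref{lem:dual} and $\psi=0$. Then \eqref{eq:onS} still holds, and all residuals in \eqref{eq:res} vanish. So $m^*$, $-m^*$ and $0$ are distinct QRE of the reduction.

Now suppose $\Lambda\le1$ and fix a QRE $\xb$. We claim that every error-free solution $\y(t)$ that is defined and bounded on all of $\R$ has $\x(t)\equiv\xb$. Uniqueness follows, because any QRE gives such a solution. Convergence also follows, because forward solutions of \eqref{eq:qld} are bounded and their limit sets consist of such solutions.

Let $U$ be the set of agents for which $\z_k(t)$ is not identically zero, and suppose $U\ne\emptyset$. For each $j\ge1$, choose a strictly positive $(1+1/j)$-admissible vector whose entries on $U$ sum to $1$. Along a subsequence, these entries converge to a probability vector $w$ on $U$. Agents outside $U$ contribute nothing to \eqref{eq:adm} at $\z(t)$. Passing to the limit,
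\[
\sum_{k\in U}w_kp_k(\z(t))\le\sum_{k\in U}w_kT_k\|\z_k(t)\|^2\qquad\text{for all }t.
\]
By \eqref{eq:energy}, the function $V=\sum_{k\in U}w_kD_k$ satisfies $\dot V\le-F$, where
\[
F=\sum_{k\in U}w_kT_k\big(J_k-\|\z_k\|^2\big)\ge0.
\]
Since $V$ is bounded, there are times $t_j\to-\infty$ with $F(t_j)\to0$. We may assume that $\y(t_j)$ converges. At the limit $F=0$, so $\z_k=0$ there whenever $w_k>0$. Hence $V(t_j)\to0$. As $V$ is nonnegative and nonincreasing, $V\equiv0$. Then $\z_k\equiv0$ for some $k\in U$, a contradiction.

\medskip\noindent\emph{Part (d).}
Sufficiency follows from (a) and (b). For necessity, suppose that the class is uniformly stable with constant $C$, but that $\Neff(\lambda)$ is unbounded on it for every $\lambda<1$.

Fix $\lambda\in(0,1)$. A vector is $\lambda$-admissible for the rates $T_k$ exactly when it is $(1/\lambda)$-admissible for the rates $\lambda^2T_k$. We may therefore apply the construction in (c) to the latter rates, at level $1/\lambda$, with $M$ arbitrarily large. It gives a constant $b>0$ and, for each $\epsilon'>0$, a reduction and a vector $m^*$ with $b\le\|m^*\|_\infty\le\frac12$ whose residuals at the rates $\lambda^2T_k$ are at most $\epsilon'$ in absolute value.

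Since $\artanh u\le2u$ on $[0,\frac12]$, the residuals at the original rates are at most
\[
\epsilon=\epsilon'+2(1-\lambda^2)\Tmax\|m^*\|_\infty.
\]
With the original rates the reduction belongs to the class, so uniform play is its only QRE. Applying \eqref{eq:us} to the rest point $m^*$ and letting $t\to\infty$ gives $\|m^*\|_\infty\le\sqrt C\epsilon$. Hence
\[
1\le\sqrt C\big(\epsilon'/b+2(1-\lambda^2)\Tmax\big).
\]
Letting $\epsilon'\to0$ and then $\lambda\to1$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
Write $\xi_k=\|\z_k\|$. Let $P_{kl}=a_{kl}/T_k$, and let $\lambda$ exceed the largest row sum of $P$. The row vector $c=\mathbf 1^\top\sum_{j\ge0}(P/\lambda)^j$ is finite and positive, and $cP\le\lambda c$. With $w_k=c_k/T_k$,
\[
\sum_kw_kp_k(\z)\le\sum_{k,l}c_kP_{kl}\frac{\xi_k^2+\xi_l^2}2\le\lambda\sum_kc_k\xi_k^2.
\]
So $\Lambda\le\max_k\sum_la_{kl}/T_k$, which is at most $1$ under \eqref{eq:E1}.

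Next, grouping terms by edges gives $\sum_kp_k(\z)\le\sum_{k,l}s_{kl}\xi_k\xi_l$. So equal weights are $1$-admissible under \eqref{eq:E2}. The same inequality gives $\Lambda\le\|G\|_2\max_{k,l}s_{kl}/\min_kT_k$. The two special cases follow from \eqref{eq:compare}.

For sharpness take $W=sG$ with $s>0$, which has $\sigma_I=4s$. If $\zeta$ is an eigenvector of $G$ for the eigenvalue $\|G\|_2$, then $p_k=s\|G\|_2\zeta_k^2$ for all $k$. Testing \eqref{eq:adm} on it shows that
\begin{equation}\label{eq:coord}
\Lambda(\mathcal G_{sG})\ge s\|G\|_2/T.
\end{equation}
For $T<s\|G\|_2$, Theorem \ref{thm:main}(a) and Lemma \ref{lem:inherit} give a game on the same network with $\sigma_I\le4s$ and several QRE.
\end{proof}

\section{Proofs from Section \ref{sec:thresholds}}

The classes in both theorems are closed by Lemma \ref{lem:inherit}, and they have bounded degree. So Theorem \ref{thm:main}(d) applies to them.

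\begin{proof}[Proof of Theorem \ref{thm:degree}]
\emph{Upper bound.}
Fix an agent $o$, and put $\theta=\omega/(d-1)$. Consider the tree whose vertices are the non-backtracking walks from $o$. The parent of a walk is obtained by deleting its last step. Let $|v|$ be the length of a walk $v$ and $\pi v$ its endpoint. The map $\pi$ sends the neighbours of $v$ in the tree bijectively onto $\mathcal N_{\pi v}$. Define
\[
w_k=\sum_{v:\ \pi v=k}\theta^{|v|}.
\]
There are at most $d(d-1)^{j-1}$ such walks of length $j\ge1$. Therefore $w_o\ge1$ and
\[
\sum_kw_k\le1+\frac d{d-1}\cdot\frac\omega{1-\omega}\le\frac2{1-\omega}.
\]

Let $\z\in Z$ and $\xi_v=\|\z_{\pi v}\|$. Write $v\to v'$ when $v'$ is a child of $v$. All sums below converge absolutely. Grouping by edges of the tree and using Lemma \ref{lem:edge}(i),
\begin{align*}
\sum_kw_kp_k(\z)&=\sum_{v\to v'}\theta^{|v|}\,\z_{\pi v}\cdot\big(A^{\pi v,\pi v'}+\theta(A^{\pi v',\pi v})^\top\big)\z_{\pi v'}\\
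&\le\frac{\kappa(\theta)}2\sum_{v\to v'}\theta^{|v|}\big(\omega^{-1/2}\xi_v^2+\omega^{1/2}\xi_{v'}^2\big).
\end{align*}
We bound the coefficient of $\xi_v^2$ in the last sum. If $v$ is not the root, its children contribute at most $(d-1)\theta^{|v|}\omega^{-1/2}$. Its parent contributes $\theta^{|v|-1}\omega^{1/2}$, which is the same number. The root has coefficient at most $d\omega^{-1/2}\le2(d-1)\omega^{-1/2}$. Hence
\[
\sum_kw_kp_k(\z)\le\frac{(d-1)\kappa(\theta)}{\sqrt\omega}\sum_kw_k\|\z_k\|^2.
\]
We have $(d-1)\kappa(\theta)=T^*+(1-\omega)(a-2s)$, so dividing $w$ by $w_o$ proves \eqref{eq:degree}. If $T>T^*$, the argument of $\Neff$ in \eqref{eq:degree} is below $1$ for $\omega$ near $1$. The class is then uniformly stable.

\medskip\noindent\emph{Lower bound.}
Take the rooted tree with all leaves at depth $H$ and all other vertices of degree $d$. It has $N\le(d+1)^H$ vertices. For a parent $k$ and its child $l$, set
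\[
W_{kl}=a,\qquad W_{lk}=2s-a.
\]
Then $\mathcal G_W$ is an $(a,s)$-game. Suppose that $\lambda T<T^*$ and that $w$ is $\lambda$-admissible with weight $1$ at the root. Let $\ell_j$ be the total weight at depth $j$, and $\Sigma_j=\ell_0+\dots+\ell_j$.

For $1\le j\le H$, test \eqref{eq:adm} with $\zeta$ equal to $1$ at depths at most $j$ and $0$ elsewhere. The root has $p_k=da\ge T^*$. Other vertices at depth less than $j$ have $p_k=(d-1)a+2s-a=T^*$. Vertices at depth $j$ have $p_k\ge-a$. So
\[
T^*\Sigma_{j-1}-a\ell_j\le\lambda T(\Sigma_{j-1}+\ell_j).
\]
This gives $\Sigma_j\ge(1+\chi)\Sigma_{j-1}$ with $\chi=(T^*-\lambda T)/(a+\lambda T)>0$. Consequently
\[
\Neff(\lambda)\ge(1+\chi)^H\ge N^{c'},\qquad c'=\frac{\ln(1+\chi)}{\ln(d+1)}.
\]
If $T\le T^*$, this holds for every $\lambda<1$, so the class is not uniformly stable. If $T<T^*$, it holds for some $\lambda>1$. The last assertions of the theorem then follow from Theorem \ref{thm:main}(c) with $M=N^{c'}/2$ and $H$ large.
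\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
\emph{Upper bound.}
Fix $\theta\in(0,1/g)$ and an agent $o$. Put $w_k=\theta^{\operatorname{dist}(o,k)}$, with $w_k=0$ outside the component of $o$. The total weight is at most $\sum_jB(j)\theta^j$, which is finite and does not depend on the game.

In the component of $o$, the weights at the two ends of an edge are equal or have ratio $\theta$. Since $a\ge s$, we have $\kappa(\theta)/\sqrt\theta\ge s(1+\theta)/\sqrt\theta\ge2s$. In both cases Lemma \ref{lem:edge}(i) gives $[w_kA^{kl}+w_l(A^{lk})^\top]\le\kappa(\theta)\sqrt{w_kw_l/\theta}$. Therefore
\[
\sum_kw_kp_k(\z)\le\frac{\kappa(\theta)}{2\sqrt\theta}\sum_{k,l}G_{kl}\sqrt{w_kw_l}\,\|\z_k\|\|\z_l\|\le\frac{\rho\,\kappa(\theta)}{2\sqrt\theta}\sum_kw_k\|\z_k\|^2.
\]
As $\theta\uparrow1/g$, the factor on the right tends to $\rho((g-1)a+2s)/(2\sqrt g)$. If $T$ exceeds this limit, $\Neff(\lambda)$ is bounded on the class for some $\lambda<1$.

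\medskip\noindent\emph{Lower bound.}
Fix $\lambda\in(0,1)$. It suffices to show that $\Neff(\lambda)$ is unbounded on the class. If $T\le\rho s$, some $G\in\mathcal F$ has $s\|G\|_2>\lambda T$. By \eqref{eq:coord}, the game $\mathcal G_{sG}$ then has $\Neff(\lambda)=\infty$.

If $T\le(g-1)a/(2\sqrt g)$, choose $g'\in(1,g)$ with $(g'-1)a/(2\sqrt{g'})=\lambda T$. On any $G\in\mathcal F$, set $W_{kl}=-W_{lk}=a$ for each edge with $k<l$. By Lemma \ref{lem:edge}(ii), admissible weights satisfy $a|w_k-w_l|\le2\lambda T\sqrt{w_kw_l}$ on every edge. This forces $w_l\ge w_k/g'$ for all neighbours $k,l$. So the supremum of $\Neff(\lambda)$ over the class is at least $B(j)/(g')^j$ for every $j$, and this tends to infinity.
\end{proof}

\section{Proof from Section \ref{sec:sampled}}

\begin{proof}[Proof of Proposition \ref{prop:discrete}]
We use the standard mirror descent computation (see, for example, \cite{sokota}) with admissible weights. Fix $o$ and a $\lambda$-admissible $w$ with $w_o=1$ and total weight at most $M=\Neff(\lambda)$. Put $f_k=\sum_lA^{kl}\z_l$ and $R=(2T+a)\|G\|_2$.

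We first show that $\sqrt{w_k}\,a_{kl}\le(2T+a)\sqrt{w_l}$ on every edge. This is clear if $w_k\le w_l$. Otherwise, Lemma \ref{lem:edge}(ii) gives $w_ka_{kl}\le2T\sqrt{w_kw_l}+aw_l\le(2T+a)\sqrt{w_kw_l}$. Since $\|f_k\|_*\le\sum_la_{kl}\|\z_l\|$, it follows that
\begin{equation}\label{eq:lip}
\sum_kw_k\|f_k\|_*^2\le R^2\sum_kw_k\|\z_k\|^2.
\end{equation}

Let $\y_k=Q_k/T$ and $h=\alpha/((1-\alpha)T)$, and mark the next iterate by $+$. As $\|G\|_2\ge1$, we have $\alpha\le\frac12$. So $h\le2\alpha/T$, $hT\le1$ and $hR^2\le(1-\lambda)T/2$. The update \eqref{eq:alg} is equivalent to
\[
\y_k^+-\y_k=h\big(f_k+\eta_k-T(\y_k^+-\bar\y_k)\big).
\]
Direct expansion gives $D_k^+-D_k=\z_k^+\cdot(\y_k^+-\y_k)-\KL(\x_k^+\|\x_k)$. With Pinsker's inequality this yields
\begin{align*}
D_k^++hTJ_k^+&\le D_k+h\z_k\cdot(f_k+\eta_k)+h\|\x_k^+-\x_k\|\,\|f_k+\eta_k\|_*-\tfrac12\|\x_k^+-\x_k\|^2\\
&\le D_k+hp_k(\z)+h\z_k\cdot\eta_k+h^2\big(\|f_k\|_*^2+\|\eta_k\|_*^2\big).
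\end{align*}
Put $V=\sum_kw_kD_k$, $Y=\sum_kw_kJ_k$ and $U=V+hTY$. Sum with weights $w_k$, and use \eqref{eq:adm}, \eqref{eq:pinsker} and \eqref{eq:lip}. Given the past,
\[
\E U^+\le V+\frac{1+\lambda}2hTY+h^2\nu^2M=U-\frac{1-\lambda}2hTY+h^2\nu^2M.
\]
Since $V\le Y$, we have $hTY\ge\frac{hT}{1+hT}U=\alpha U$. Iterating,
\[
\E U(\tau)\le e^{-(1-\lambda)\alpha\tau/2}U(0)+\frac{2h^2\nu^2M}{(1-\lambda)\alpha}.
\]
The claim follows from $U(0)\le2MJ_0$, $h\le2\alpha/T$ and $\|\z_o\|^2\le2U$.
\end{proof}

\end{document}
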